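# Beyond Trees: When Private Heavy-Range Classification Must Pay for Database Size

Claude

*Autonomous unpublished manuscript*

## Abstract

On a tree, heavy nodes can be classified under $(\varepsilon,\delta)$-differential privacy (DP) with an error margin that does not grow with the database size $n$. We ask which other workloads allow this, even when a multiplicative error $\alpha$ is tolerated. Fix $\alpha,\varepsilon,\delta$ and require accuracy for all queries simultaneously. For orthants, boxes, halfspaces and balls in $\mathbb R^d$, with $d\ge2$ and $n\ge2d$, we show that the optimal additive error is $\Theta(d\log(n/d))$. The lower bound holds for every $\delta<1$, and it applies to algorithms that only separate empty ranges from heavy ones. We then classify two families of workloads. For predicates that compare each attribute with its own constants, the error over an arbitrarily large domain is either $\Theta(1)$ or $\Theta(\log n)$, according to an explicit criterion. For interval-stabbing workloads it is $\Theta(\min\{s,\log n\})$, where $s$ is the depth of binary nesting among the intervals.

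## 1 Introduction

Many private analyses start by locating the regions of a data space that hold many records [6, 13, 20]. When the regions are the nodes of a tree of height $h$, this can be done very accurately. After work of Ghazi et al. [11] and Lebeda et al. [13], the BetweenCut algorithm of Bao, Cormode, Xiao and Yu [2] reached an error margin of $O_{\varepsilon,\delta}(\log\log h)$. That margin covers every node at once and is independent of the number of records $n$. A small group therefore stays detectable however large the rest of the database becomes.

A tree is often a stand-in for the queries of real interest, such as rectangles, disks, or predicates on several attributes. For these, known algorithms have errors that grow with $n$ or with the domain size [7, 10, 16].

One might explain this growth by discrepancy lower bounds [16]. Those bounds concern purely additive error, which is large on trees as well [11]. They do not address classification, or counting with multiplicative slack.

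One might instead hope to remove the growth by sampling. For halfplanes and disks, there is a random subset of the records that meets every range holding $E$ records and includes each record with probability only $O(1/E)$ [4, 19]. This suggests that a margin of $O(1/\delta)$ could be within reach.

The question is then: *is a size-independent margin a general feature of simple workloads, or a special property of trees?*

We show that it is special, and we locate the boundary in three settings. In the following summary, $\alpha,\varepsilon,\delta$ are fixed and accuracy is simultaneous over all queries.

- **Geometric ranges.** For orthants, boxes, halfspaces and balls in dimension $d\ge2$, with $n\ge2d$, the optimal additive error is $\Theta(d\log(n/d))$ (Theorem 6.3).
- **Comparison predicates.** Suppose each attribute is compared with its own constants. The error is bounded independently of $n$ and the domain size exactly when, after fixing which equality tests hold, the predicate is an OR of single-attribute conditions. Otherwise it is logarithmic (Theorem 6.4).
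- **Stabbing workloads.** Suppose each record belongs to a consecutive run of queries. Then one combinatorial parameter determines the error of each individual workload (Theorem 6.5).

In all three settings the obstruction is the *transpose* of the heavy-node problem. Records sit at the nodes of a tree, and a query counts the records along a root-to-leaf path. We compare how two sibling subtrees are labeled. Privacy forces a constant chance that some path labeled Light gains one more record at each level, and these gains add up.

## 2 Problem Formulation

### 2.1 Heavy Query Classification

**Workloads and input.** A workload $Q$ is a public family of subsets of a domain $X$. A database $D$ is a finite multiset of points of $X$, and $c_q(D)$ is the number of its records in $q\in Q$. An algorithm is *for size $n$* if its guarantees are required only on databases with at most $n$ records. It is *size-independent* if they hold on all databases.

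Our lower bound concerns a very weak task.

**Definition 2.1 (Detector).** Let $E\ge1$ be an integer. An $(E,\beta)$-detector labels each query Heavy or Light. On each database, with probability at least $1-\beta$, all queries with count $0$ are Light and all queries with count at least $E$ are Heavy.

Our algorithms solve a stronger task.

**Definition 2.2 (Counter).** An $(\alpha,E)$-counter outputs estimates that satisfy, with probability one,
$$|\widehat c_q-c_q(D)|\le\alpha\,c_q(D)+E\qquad\text{for all }q\in Q.$$

A classifier in the sense of [2], with integer margin $E$ at threshold $E+1$ and failure probability $\beta$, is a $(2E+1,\beta)$-detector. An $(\alpha,E)$-counter gives a $(\lfloor 2E/(1-\alpha)\rfloor+1,\,0)$-detector, by labeling $q$ Heavy when $\widehat c_q>E$. A lower bound for detectors therefore applies to both problems.

### 2.2 Differential Privacy

Two databases are neighbors if one is the other plus one record. Two distributions are $(\varepsilon,\delta)$-indistinguishable if, for every event, its probability under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if its output distributions on neighbors are $(\varepsilon,\delta)$-indistinguishable. We use post-processing, basic composition and group privacy [8].

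Unless stated otherwise, $0<\alpha<1$, $0<\varepsilon\le1$ and $0<\delta<1/10$. We write $\operatorname{err}(Q,n)$ for the infimum of all $E\ge1$ such that $Q$ has an $(\varepsilon,\delta)$-DP $(\alpha,E)$-counter for size $n$. Subscripts on $O$, $\Omega$ and $\Theta$ list the parameters on which the constants may depend.

## 3 Prior Work on Heavy Queries

**Trees.** Ghazi et al. [11] showed that multiplicative slack lowers the per-node additive error of tree counting from $\Theta_{\varepsilon,\delta}(\sqrt h)$ to $O_{\alpha,\varepsilon,\delta}(\log h)$. BetweenCut [2] yields a size-independent counter with additive error $O_{\alpha,\varepsilon,\delta}(\log\log h)$.

**Ranges and general workloads.** Without slack, the error for halfspaces in dimension at least two is polynomial in $n$ [16]. For boxes in fixed dimension, it is polylogarithmic in $n$ and the domain size [7]. With slack, PREM [10] handles any finite workload with constant failure probability and additive error
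$$\widetilde O\Big(\tfrac1{\alpha\varepsilon}\big(\log n\,\log\tfrac1\delta\big)^{3/2}\sqrt{\log|X|}\,\log|Q|\Big).$$
The lower bounds in [10] concern worst-case workloads. The $\log^*|X|$ lower bound for thresholds [3] needs $\delta$ to shrink as the domain grows. We know of no earlier lower bound for planar ranges that grows with $n$ and survives multiplicative slack.

**Nets.** For halfplanes, disks and halfspaces in $\mathbb R^3$, some $O(n/E)$ records meet all ranges that hold $E$ records [15]. Planar rectangles need an extra doubly logarithmic factor [1, 17], and halfspaces in $\mathbb R^4$ need a logarithmic one [17]. These lower bounds constrain subsets of the input, whereas a private algorithm may output anything. Geometric realizations of the root-to-leaf paths of a tree were used by Pach, Tardos and Tóth [18] in coloring problems. We use the same set system for a different purpose.

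## 4 Our Lower Bound

### 4.1 Building Blocks

**Definition 4.1 (Path pattern).** A workload contains an *$(r,T)$ path pattern* if there are distinct points $x_{j,u}$, indexed by $j\in[r]$ and nonempty binary strings $u$ of length at most $T$, with the following property. For all $z_1,\dots,z_r\in\{0,1\}^T$, some query contains $x_{j,u}$ exactly when $u$ is a prefix of $z_j$.

Thus a query selects one root-to-leaf path in each of $r$ binary trees.

**Lemma 4.2 (Geometric realization).** Lower orthants, boxes, halfspaces and balls in $\mathbb R^d$ each contain an $(r,T)$ path pattern whenever $2r\le d$. The points can be taken from an integer grid of side $O(4^T)$.

### 4.2 The Sibling Comparison Argument

**Theorem 4.3 (Lower bound).** Let $Q$ contain an $(r,T)$ path pattern, and let $\mathcal A$ be an $(\varepsilon,\delta)$-DP $(E,\beta)$-detector for size $n$.

(i) For any $\varepsilon\ge0$ and any $\beta,\delta\ge0$, if $n\ge r2^T$, then
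$$E+1\ \ge\ \frac{1-\beta-\delta}{6e^{\varepsilon}}\;rT.$$

(ii) If $0<\varepsilon\le1$, $\delta\le\varepsilon/10$, $\beta\le1/3$ and $n\ge\lfloor1/\varepsilon\rfloor\,r2^T$, then
$$E\ \ge\ \lfloor1/\varepsilon\rfloor\,(rT/50-2).$$

Part (i) grows with $rT$ whenever the success probability exceeds $\delta$. This range is best possible, because publishing the whole database with probability $\delta$ is $(0,\delta)$-DP.

Here is the idea. Call a leaf Light if its query is labeled Light. For a node $u$, let $\varphi(u)$ be the largest number of records below $u$ on a path to a Light leaf. Walk down the tree through nodes that hold no record, and compare $\varphi$ at the two children of the current node.

Suppose both children are empty. If their values often differ, a random step often lowers $\varphi$. If their values are often equal, then by privacy they are still often equal when one child holds a record. That record raises $\varphi$ at the parent, so stepping to the empty child lowers $\varphi$ again.

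Hence $\varphi$ falls at a constant rate along the walk, yet a correct labeling keeps it between $0$ and $E$. The proof is in Appendix A.

## 5 Our Algorithm

### 5.1 Building Blocks

**Comparison templates.** Let $X=[N]^d$. A query chooses real constants $a_{i,1}<\dots<a_{i,k}$ for each attribute $i$. The *position* $\operatorname{pos}_i(x)$ is $2j-1$ if $x_i=a_{i,j}$. If $x_i$ equals none of these constants, its position is twice the number of them below it.

A *template* is a set $\Phi\subseteq\{0,\dots,2k\}^d$ of accepted position vectors. Its workload $Q_{\Phi,N}$ consists of the sets $\{x:\operatorname{pos}(x)\in\Phi\}$, over all choices of constants.

A *slice* fixes odd positions on a proper subset $K\subsetneq[d]$, possibly empty. The remaining *free* coordinates range over all even positions.

**Definition 5.1 (Disjunctive template).** $\Phi$ is *disjunctive* if, in every slice, the rejected vectors form a Cartesian product (possibly empty) over the free coordinates.

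For example, every template with $d=1$ is disjunctive. So are "$x_1<a$ or $b<x_2<c$" and "$x_1=a$ and $b<x_2<c$ and $x_3\ne e$". The template "$x_1<a$ and $x_2<b$" is not.

**Noise and interior points.** Fix $(\varepsilon_0,\delta_0)$ and an ordered domain of size $N'$. Call an integer $m$ *admissible* if both of the following exist.

- A random variable $Z\in\{0,\dots,m\}$ such that $Z$ and $Z+1$ are $(\varepsilon_0,\delta_0)$-indistinguishable.
- An algorithm IP that takes $m$ domain elements, always returns a domain element between their minimum and maximum, and is $(\varepsilon_0,\delta_0)$-DP under replacement of one input.

The value $m=\lceil1/\delta_0\rceil$ is admissible: take $Z$ uniform, and let IP return a random input.

Cohen et al. [5] give an $(\varepsilon_0,\delta')$-DP interior point algorithm with failure probability $\beta'$ on $O(\varepsilon_0^{-1}\log^*N'\,\log^2(\log^*N'/(\beta'\delta')))$ inputs. Take $\beta'=\delta'=\delta_0/5$ and replace a failed output by the minimum. This changes each output distribution by at most $\beta'$ in total variation, so the result is $(\varepsilon_0,\delta_0)$-DP. With truncated discrete Laplace noise for $Z$, we obtain an admissible
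$$m=O\big(\varepsilon_0^{-1}\log^*N'\,\log^2(\log^*N'/\delta_0)\big).$$

**Private splitting.** The next routine adapts the noisy slicing of [3, 5]. Private partitions were used for range queries in [7].

> **Algorithm 1:** Split$(U,\prec,M)$
>
> *Input:* a public set $U$ holding distinct records, an order $\prec$, and an integer $M\ge m$.
>
> 1. List the records in $U$ as $y_1\prec y_2\prec\cdots$, and extend the list with copies of a top element $\infty$. Set $e_0=0$ and $t_0=-\infty$.
> 2. For $j=1,2,\dots$, draw a fresh $Z_j$ and set $e_j=e_{j-1}+M+Z_j+m$. Publish the *cut* $t_j=\mathrm{IP}(y_{e_j-m+1},\dots,y_{e_j})$. Stop when $t_j=\infty$.
> 3. Return the parts $\{y\in U:t_{j-1}\prec y\preceq t_j\}$.

**Lemma 5.2 (Splitting).** Split is $(2\varepsilon_0,2\delta_0)$-DP. Every part holds at most $4M$ records, and every part except the last holds at least $M$.

### 5.2 The BlockGrid Algorithm

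A disjunctive query is a union of a bounded number of *terms*. Each term is an interval in a lexicographic order, with certain attribute values excluded. We want to confine each small term to two small blocks, and then count inside those blocks with a grid. The difficulty is that excluded records can spread a small term over many blocks. We handle this by removing frequent values and splitting again.

A *pair* $(i,b)$ consists of an attribute and a value, and $x$ *matches* it if $x_i=b$. Set
$$R=dk,\qquad B=(2k+1)^d,\qquad \gamma=\frac{\alpha}{64BR}.$$

> **Algorithm 2:** BlockGrid$(D,\theta)$, for an integer scale $\theta$
>
> Keep at most $\theta$ copies of each point and number them, obtaining distinct records in $Y=[N]^d\times[\theta]$. Queries ignore the copy number, and lexicographic orders compare it last. Set $w=\lfloor\gamma\theta\rfloor$.
>
> For each of the $d!$ lexicographic orders $\prec$, process the *instance* $U=Y$ at depth $0$. An instance $U$ is processed as follows.
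>
> 1. Divide $U$ into *blocks* by Split$(U,\prec,4\theta)$.
> 2. For each block $G$ and attribute $i$, divide $G$ into *slabs* by Split$(G,\prec_i,w)$, where $\prec_i$ is a lexicographic order that starts with attribute $i$. For each finite cut, add the pair $(i,\text{its }i\text{th attribute})$ to a list $\Lambda(G)$.
> 3. A *cell* of $G$ is a nonempty intersection of $d$ slabs, one per attribute. Publish each cell's count minus a fresh $Z$.
> 4. If the depth is less than $R$, consider every nonempty set $F$ of at most $R$ pairs, and every maximal run of consecutive blocks whose lists all meet $F$. If no proper subset of $F$ meets all these lists, process a child instance at the next depth. The child consists of the run and its adjacent blocks, minus all points that match a pair of $F$.
>
> Return $L_\theta(q)$, the largest total published value of a collection of pairwise disjoint cells contained in $q$. The empty collection is allowed.

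Two structural facts drive the analysis. Both assume $w\ge m$.

**Lemma 5.3 (Bounded participation).** In every execution, each point of $Y$ lies in $O_{\Phi,\alpha}(1)$ instances.

**Lemma 5.4 (Two blocks per term).** Let $\Phi$ be disjunctive. Every query $q$ is a union of at most $B$ terms, and membership in each term depends only on $\operatorname{pos}(x)$. If $c_q(D)\le\theta$, then in every execution each term is covered by at most two blocks of a single instance.

## 6 Privacy and Utility

The proofs for this section are in Appendices B and C.

### 6.1 Guarantees of the Algorithms

For $N\ge2$, write
$$\lambda=\log^*(N/\delta),\qquad \mu=\min\Big\{\frac1\delta,\ \frac\lambda\varepsilon\log^2\frac\lambda\delta\Big\}.$$
Running BlockGrid at geometrically increasing scales with summable budgets, as in [2, 11], gives the following.

**Theorem 6.1 (Size-independent counting).** If $\Phi$ is disjunctive, then $Q_{\Phi,N}$ has a size-independent $(\varepsilon,\delta)$-DP $(\alpha,E)$-counter with $E=O_{\Phi,\alpha}(\mu)$.

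For other workloads we use a random sample, in the manner of relative approximations [12]. A guard like those of [2, 13] makes its error deterministic.

**Lemma 6.2 (Guarded sampling).** Suppose $Q$ cuts out at most $\Pi$ different subsets from any set of at most $n$ points. Then $Q$ has a $(0,\delta)$-DP $(\alpha,E)$-counter for size $n$ with
$$E=1+\frac{6\ln(4\Pi/\delta)}{\alpha\delta}.$$

### 6.2 Tight Bounds

**Theorem 6.3 (Geometric ranges).** Let $d\ge2$ and $n\ge2d$. Let $Q$ be the lower orthants, the axis-parallel boxes, the halfspaces, or the balls in $\mathbb R^d$. Then
$$\operatorname{err}(Q,n)=\Theta_{\alpha,\varepsilon,\delta}\big(d\log(n/d)\big).$$

**Theorem 6.4 (Dichotomy for comparison templates).** For every template $\Phi$ and all $n,N\ge2$,
$$\operatorname{err}(Q_{\Phi,N},n)=\begin{cases}\Theta_{\Phi,\alpha,\varepsilon,\delta}(1)&\text{if }\Phi\text{ is disjunctive},\\ \Theta_{\Phi,\alpha,\varepsilon,\delta}(\log\min\{n,N\})&\text{otherwise}.\end{cases}$$

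A workload $\{q_1,\dots,q_N\}$ is a *stabbing workload* if $I_x=\{z:x\in q_z\}$ is a nonempty interval for every point $x$. Every point has rank at least $1$. A point $x$ has rank at least $j+1$ if $I_x$ contains two disjoint intervals $I_y,I_{y'}$ of points with rank at least $j$. The *nesting rank* $s$ of the workload is the largest rank of a point.

**Theorem 6.5 (Every stabbing workload).** A stabbing workload $Q$ with $N\ge2$ queries and nesting rank $s$ has a size-independent $(\varepsilon,\delta)$-DP $(\alpha,O_\alpha(s\mu))$-counter. For every $n\ge2$,
$$\operatorname{err}(Q,n)=\Theta_{\alpha,\varepsilon,\delta}(\min\{s,\log n\}).$$

One example is counting the sessions that are active at each time. Another is counting the records on each root-to-node path of a public tree, where $s$ is the tree's Strahler number.

The lower bound also limits private convex hull approximation, which was studied in [9]. The Tukey depth of a point is the least number of records in a closed halfplane containing it.

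**Corollary 6.6 (Convex hulls).** Fix $\varepsilon\ge0$ and $\beta+\delta<1$. Suppose an $(\varepsilon,\delta)$-DP algorithm for size $n$ outputs, with probability at least $1-\beta$, a subset of $\operatorname{conv}(D)\subseteq\mathbb R^2$ that contains every point of Tukey depth at least $E$. Then $E=\Omega_{\varepsilon,\delta,\beta}(\log n)$.

### 6.3 Discussion and Comparison to Prior Work

**Table 1.** Additive error with multiplicative slack, at fixed $\alpha,\varepsilon,\delta$.

| Workload | Additive error | Source |
|---|---|---|
| Subtree counts, height $h$ | $O(\log\log h)$ | [2] |
| Any finite workload (constant failure probability) | $\widetilde O(\log^{3/2}n\,\sqrt{\log\lvert X\rvert}\,\log\lvert Q\rvert)$ | [10] |
| Orthants, boxes, halfspaces, balls, $d\ge2$ | $\Theta(d\log(n/d))$ | Theorem 6.3 |
| Disjunctive templates | $\Theta(1)$ | Theorem 6.4 |
| All other templates | $\Theta(\log\min\{n,N\})$ | Theorem 6.4 |
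| Stabbing workloads | $\Theta(\min\{s,\log n\})$ | Theorem 6.5 |

**Relation to BetweenCut.** The doubly logarithmic margin of [2] does not survive two natural changes.

- Counting along the paths of a complete binary tree of height $h$, instead of inside its subtrees, needs margin $\Omega_{\varepsilon,\delta}(h)$ once $n\ge2^h$.
- Crossing two hierarchies of height $h$ can need margin $\Omega_{\varepsilon,\delta}(\log\min\{h,n\})$. The nodes of a caterpillar tree include all prefixes of $[h]$, so two such trees give the orthants of $[h]^2$ used in Lemma 4.2.

BetweenCut needs no multiplicative slack for classification, and our algorithms do not replace it in that respect.

**Dependence on $\varepsilon$.** Theorem 4.3(ii) is tight up to a constant factor for the paths of a deep complete binary tree. Adding Laplace noise of scale $1/\varepsilon$ at each node gives error $O(T/\varepsilon)$ on all paths with probability $2/3$, by a Chernoff bound and a union bound. On this workload, neither slack nor any $\delta\le\varepsilon/10$ improves on the Laplace mechanism by more than a constant factor.

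**Dependence on $\delta$.** The lower bounds hold for arbitrarily small $\delta$, and the counters of Theorems 6.1 and 6.5 have polylogarithmic dependence on $1/\delta$. The matching logarithmic upper bounds come from Lemma 6.2, which costs $1/\delta$. They settle the dependence on $n$ and $d$ at fixed privacy parameters, but give nothing when $\delta\le1/n$.

## 7 Conclusion

At fixed privacy parameters and slack, we determined how the simultaneous additive error depends on database size for standard geometric ranges, comparison templates and stabbing workloads. In each case the error is unbounded exactly when arbitrarily deep path patterns occur.

We have not characterized all workloads, and we do not claim that path patterns are the only obstruction in general. Our templates exclude constants shared between attributes, and BlockGrid has large constants. The optimal rate for geometric ranges when $\delta$ is polynomially small in $n$ remains open.

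**AI use statement.** This paper was produced by an AI system. Its proofs have not been checked by a human or by a proof assistant.

## References

[1] B. Aronov, E. Ezra, M. Sharir. Small-size ε-nets for axis-parallel rectangles and boxes. *SIAM J. Comput.*, 2010.

[2] E. Bao, G. Cormode, X. Xiao, T. Yu. BetweenCut: Private heavy-node classification with doubly logarithmic error in tree height. arXiv:2610.10075, 2026.

[3] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.

[4] T. M. Chan, E. Grant, J. Könemann, M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *SODA*, 2012.

[5] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. *STOC*, 2023.

[6] G. Cormode, C. Procopiuc, D. Srivastava, E. Shen, T. Yu. Differentially private spatial decompositions. *ICDE*, 2012.

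[7] C. Dwork, M. Naor, O. Reingold, G. Rothblum. Pure differential privacy for rectangle queries via private partitions. *ASIACRYPT*, 2015.

[8] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[9] Y. Gao, O. Sheffet. Private approximations of a convex hull in low dimensions. arXiv:2007.08110, 2020.

[10] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

[11] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, K. Wu. On differentially private counting on trees. *ICALP*, 2023.

[12] S. Har-Peled, M. Sharir. Relative (p,ε)-approximations in geometry. *Discrete Comput. Geom.*, 2011.

[13] C. J. Lebeda, D. Erb, T. Cebere, A. Bellet. Lumberjack: Better differentially private random forests through heavy hitter detection in trees. arXiv:2605.22756, 2026.

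[14] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[15] J. Matoušek, R. Seidel, E. Welzl. How to net a lot with little: Small ε-nets for disks and halfspaces. *SoCG*, 1990.

[16] S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. *STOC*, 2012.

[17] J. Pach, G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*, 2013.

[18] J. Pach, G. Tardos, G. Tóth. Indecomposable coverings. *Canad. Math. Bull.*, 2009.

[19] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. *STOC*, 2010.

[20] J. Zhang, X. Xiao, X. Xie. PrivTree: A differentially private algorithm for hierarchical decompositions. *SIGMOD*, 2016.

## A Proofs for the Lower Bound

**Proof of Lemma 4.2.** Put $W=2^T$, and identify $\{0,1\}^T$ with $[W]$ in lexicographic order. The extensions of a string $u$ form an interval $[\ell_u,h_u]$. Give tree $j$ its own two coordinates $(\xi_j,\eta_j)$, and set all other coordinates of its points to $0$.

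For orthants, place $x_{j,u}$ at $(\ell_u,\,W+1-h_u)$. Consider the orthant given by $\xi_j\le z_j$ and $\eta_j\le W+1-z_j$ for all $j$, with bound $0$ on any unused coordinate. It contains $x_{j,u}$ exactly when $\ell_u\le z_j\le h_u$. On a finite set, every orthant agrees with some box.

For halfspaces, place $x_{j,u}$ at $(\ell_u+h_u,\ \ell_uh_u)$ and use
$$\sum_j\frac{z_j\xi_j-\eta_j}{z_j^2}\ge1.$$
At $x_{j,u}$ this inequality reads $(z_j-\ell_u)(h_u-z_j)\ge0$, as required. On a finite set, every halfspace agrees with some sufficiently large ball. ∎

**Proof of Theorem 4.3.**

*Step 1: Indexing.* Put $L=rT$. Concatenate $z_1,\dots,z_r$ into $z\in\{0,1\}^L$, and fix a corresponding query $q_z$. For a string $u$ of length $(j-1)T+t$ with $1\le t\le T$, let $x(u)=x_{j,u'}$, where $u'$ consists of the last $t$ bits of $u$. The pattern points in $q_z$ are exactly the $L$ points $x(u)$ for which $u$ is a nonempty prefix of $z$.

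For $|u|<L$, call $(x(u0),x(u1))$ the *sibling pair below $u$*, and give it level $|u|+1$. Several strings may have the same pair below them, but each pair has a single level. There are $r(2^T-1)$ pairs, and they partition the pattern points.

*Step 2: A random database and a walk.* Independently for each pair, place a record on its first point, on its second point, or on neither, each with probability $1/3$. This gives a database $D$ with at most $n$ records.

Define a walk $u_0,\dots,u_L$ starting at the empty string. If the pair below $u_{t-1}$ holds a record, step to the unoccupied child. Otherwise choose the child by a fresh fair coin. Run $\mathcal A(D)$ with independent randomness.

*Step 3: The potential.* For each string $u$, define
$$\varphi(u)=\max\Big\{\sum_{t>|u|}\mathbf 1[x(z_{\le t})\in D]\ :\ z\text{ extends }u\text{ and }q_z\text{ is labeled Light}\Big\},$$
where $\max\emptyset=-\infty$. For $|u|<L$,
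$$\varphi(u)=\max_{b\in\{0,1\}}\big(\mathbf 1[x(ub)\in D]+\varphi(ub)\big).\tag{1}$$
So $\varphi$ never increases along the walk.

Call step $t$ a *drop* if $0\le\varphi(u_{t-1})\le E$ and $\varphi(u_t)<\varphi(u_{t-1})$. Different drops start from different integers in $[0,E]$. Every execution therefore has at most $E+1$ drops, whether or not the labeling is correct.

*Step 4: The probability of a drop.* Fix $t$. Condition on the pairs of level less than $t$ and on the first $t-1$ coins, which determine $u=u_{t-1}$. Condition also on all remaining pairs except the one below $u$. That pair is still uniform over its three states.

Let $D_0$ be the database in which this pair is empty, and let $D_1=D_0\uplus\{x(u0)\}$. The values $\varphi(u0)$ and $\varphi(u1)$ involve only the labeling and the records of level greater than $t$. Thus
$$A=\{\varphi(u0)=\varphi(u1)\in[0,E-1]\}$$
is the same set of labelings for $D_0$ and for $D_1$. Let $p=\Pr[\mathcal A(D_0)\in A]$.

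Suppose the database is $D_0$ and the labeling is correct. Each of $u0$ and $u1$ extends through unoccupied children to a query of count $0$, which is Light. Every Light query has count at most $E-1$. Hence both values lie in $[0,E-1]$. With probability at least $1-\beta-p$, the labeling is correct and the two values differ. In that case the coin selects the smaller value with probability $1/2$, and step $t$ is a drop by (1).

Suppose the database is $D_1$. By privacy, $A$ has probability at least $e^{-\varepsilon}(p-\delta)$. On $A$, equation (1) gives $\varphi(u)=\varphi(u1)+1\in[1,E]$. The walk moves to $u1$, so step $t$ is a drop.

The conditional probability of a drop is therefore at least
$$\frac16\max\{1-\beta-p,0\}+\frac{e^{-\varepsilon}}3\max\{p-\delta,0\}\ \ge\ \frac{1-\beta-\delta}{6e^\varepsilon}.$$
Averaging over the conditioning and summing over the $L$ steps proves (i).

*Step 5: Small $\varepsilon$.* Let $g=\lfloor1/\varepsilon\rfloor$, and run $\mathcal A$ after copying each record $g$ times. This is a $(\lceil E/g\rceil,1/3)$-detector for size $r2^T$. By group privacy it is $(g\varepsilon,\,ge^{g\varepsilon}\delta)$-DP, and hence $(1,1/3)$-DP. Part (i) gives $E/g+2\ge rT/(18e)\ge rT/50$, which proves (ii). ∎

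## B Proofs for the Algorithms

**Proof of Lemma 5.2.**

*Sizes.* Every record in part $j$ has rank in $(e_{j-1}-m,\,e_j]$. So the part holds at most $M+3m\le4M$ records. If $t_j\ne\infty$, then $y_{e_j-m+1}$ is a real record. Part $j$ then contains the ranks $e_{j-1}+1,\dots,e_j-m+1$, of which there are more than $M$.

*Privacy.* Regard the loop as running forever, with all later cuts equal to $\infty$. Call the input to the $j$th call of IP the $j$th window. Let $D'$ be $D$ plus one record of $U$, whose rank in $D'$ is $\rho$. Let $j$ be the first index with $e_j\ge\rho$.

Condition on $j$ and $Z_1,\dots,Z_j$, whose joint law does not depend on the input. The windows before $j$ agree on $D$ and $D'$. The two versions of window $j$ differ by at most one replacement. Every later window on $D'$ equals the window obtained on $D$ with $Z_{j+1}-1$ in place of $Z_{j+1}$.

The output is thus the same randomized function of $(t_j,Z_{j+1})$ on $D$ as of $(t_j,Z_{j+1}-1)$ on $D'$. The two components are independent, and each is $(\varepsilon_0,\delta_0)$-indistinguishable between the two inputs. Composition finishes the proof. ∎

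**Two facts about the lists.** A block holds at most $16\theta$ records, and $w\ge\gamma\theta/2$. By Lemma 5.2, a block has at most $32/\gamma$ finite cuts per attribute. Therefore
$$|\Lambda(G)|\le H:=32d/\gamma.\tag{2}$$
If more than $4w$ records of $G$ match $(i,b)$, they occupy at least two slabs for attribute $i$. A cut that separates two of them has $i$th attribute $b$. Hence
$$\text{every pair matched by more than }4w\text{ records of }G\text{ belongs to }\Lambda(G).\tag{3}$$

**Proof of Lemma 5.3.** Fix a block $G$ of an instance, and consider a child whose run contains $G$. We can recover its set $F$ one pair at a time.

Suppose a proper subset $F'\subsetneq F$ has been recovered. By minimality, some list in the run misses $F'$. Starting at $G$ and including it, find the nearest block to the left and the nearest block to the right whose lists miss $F'$. At least one of these lies in the run, so its list contains a pair of $F\setminus F'$. By (2), there are at most $2H$ choices for this next pair.

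There are thus at most $(2H+1)^R$ possible sets $F$, and $F$ and $G$ together determine the run. A child containing a point of $G$ has a run that contains $G$ or one of its two neighbors. So each point passes to at most $3(2H+1)^R$ children. There are $d!$ initial instances and the depth is at most $R$, which gives the claim. ∎

**Proof of Lemma 5.4.**

*Terms.* We define one term for each $p\in\Phi$. Let $K$ be the set of coordinates where $p$ is odd. If $K=[d]$, the term is $\{x:\operatorname{pos}(x)=p\}$.

Otherwise, the rejected vectors in the slice of $p$ form a product that does not contain $p$. So there is a free coordinate $i_0$ at which none of them takes the value $p_{i_0}$. The term consists of all $x$ whose position lies in this slice and satisfies $\operatorname{pos}_{i_0}(x)=p_{i_0}$. Each term lies in $q$ and contains all points of position $p$, so the union of the terms is $q$.

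Each term $S$ has the form
$$S=\{x\in I:\ x\text{ matches no pair of }F^\ast\}.$$
Here $I$ fixes the attributes in $K$ and, if $K\ne[d]$, confines attribute $i_0$ to an interval. It is an interval in a lexicographic order $\prec$ that lists $K$ first and $i_0$ next. The set $F^\ast$ consists of the at most $R$ pairs $(i,a_{i,j})$ with $i\notin K$.

*Descent.* Assume $c_q(D)\le\theta$, so that $S$ holds at most $\theta$ records. Start at the initial instance for $\prec$, with $F_U=\emptyset$. We maintain an instance $U\supseteq S$ and a set $F_U\subseteq F^\ast$ of pairs that no point of $U$ matches, with $|F_U|$ at least the depth of $U$. If $I$ meets at most two blocks of $U$, we are done.

Otherwise, call a block *interior* if it lies strictly between the first and last blocks that meet $I$. Each interior block is contained in $I$ and holds at least $4\theta$ records. At least $3\theta$ of these match a pair of $F^\ast\setminus F_U$. Some such pair is therefore matched by at least $3\theta/R>4w$ of them, and by (3) it is in the block's list.

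Choose an inclusion-minimal $F\subseteq F^\ast\setminus F_U$ that meets all interior lists. It is nonempty, so $|F_U|<R$ and the depth of $U$ is less than $R$. Extend the interior blocks to a maximal run whose lists all meet $F$. The set $F$ is also minimal for this run, so Step 4 creates the corresponding child.

The run and its adjacent blocks cover $I\cap U$, and no point of $S$ matches a pair of $F$. The child therefore contains $S$. Continue in the child with $F_U\cup F$. The set $F_U$ grows at each step, so the descent ends. ∎

**Proof of Theorem 6.1.**

*Accuracy at one scale.* Published cell values never exceed the true cell counts, so $L_\theta(q)\le c_q(D)$ always.

Now suppose $c_q(D)\le\theta$. Then limiting the number of copies removes no record of $q$. Let $S_1,S_2,\dots$ be the terms of $q$, each with its at most two blocks from Lemma 5.4. Call a cell *pure* if $\operatorname{pos}$ is constant on it.

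The function $\operatorname{pos}_i$ changes at most $2k$ times along $\prec_i$. So the impure cells of a block lie in at most $2R$ slabs, which together hold at most $8Rw$ records.

For each $j$, select the pure cells of the blocks of $S_j$ that lie in $S_j\setminus\bigcup_{j'<j}S_{j'}$. The selected cells are pairwise disjoint and contained in $q$. Membership in a term depends only on position. Hence a record of $q$ is missed only if it lies in an impure cell of a block of the first term containing it.

Each block has at most $(32/\gamma+1)^d$ cells, and each loses at most $m$ to noise. Thus
$$c_q(D)-L_\theta(q)\le2B\big(8R\gamma\theta+(32/\gamma+1)^dm\big)\le\alpha\theta/2,\tag{4}$$
provided $\theta\ge C_1m$ for a constant $C_1=C_1(\Phi,\alpha)$. We take $C_1$ large enough to ensure $w\ge m$ as well.

*Privacy at one scale.* Limiting and numbering the copies maps neighboring databases to equal or neighboring sets. At each depth, perform Steps 1, 2 and 3 as three successive phases. Within a phase, the calls use independent randomness and act on sets determined by earlier outputs.

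By Lemma 5.3, the differing record affects $O_{\Phi,\alpha}(1)$ calls per phase. Each call is $(2\varepsilon_0,2\delta_0)$-DP. Composition over the $3(R+1)$ phases gives $(C_2\varepsilon_0,C_2\delta_0)$-DP for a constant $C_2=C_2(\Phi,\alpha)\ge1$.

*All scales.* Spend $(\varepsilon/2,\delta/2)$ to publish $\widehat n=|D|+Z\ge|D|$. Let $\theta_j=2^j\lceil C_3\mu\rceil$. Run BlockGrid at scales $\theta_0,\theta_1,\dots$, up to and including the first that is at least $\widehat n$. At scale $j$, use
$$\varepsilon_0=\frac{\varepsilon}{4C_2(j+1)^2},\qquad\delta_0=\frac{\delta}{4C_2(j+1)^2}.$$
Since $\sum_{j\ge0}(j+1)^{-2}<2$, the whole procedure is $(\varepsilon,\delta)$-DP.

The ordered domain at scale $j$ has $N^d\theta_j+1$ elements. Since $\mu\le1/\delta$, the iterated logarithm of this number is $O_\Phi(\lambda+j+\log^*C_3)$. Section 5.1 therefore supplies an admissible
$$m_j=O_{\Phi,\alpha}\big((j+1)^5(\log^*C_3)^3\mu\big).$$
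A sufficiently large constant $C_3$ gives $\theta_j\ge C_1m_j$ for every $j$.

Output $\widehat c_q=\max_jL_{\theta_j}(q)$. The first scale with $\theta_j\ge c_q(D)$ is always executed, and it satisfies $\theta_j\le\max\{\theta_0,2c_q(D)\}$. By (4),
$$0\le c_q(D)-\widehat c_q\le\alpha\,c_q(D)+\theta_0.$$
Since $\theta_0=O_{\Phi,\alpha}(\mu)$, the theorem follows. ∎

**Proof of Lemma 6.2.** Sample each record independently with probability $p=\delta/2$. Estimate each count by its sample count divided by $p$. If an estimate violates the guarantee of Definition 2.2, replace it by the true count. Accuracy then holds by construction.

For privacy, let $D'=D\uplus\{x\}$, and use the same sample of $D$ in both executions. Consider a query of count $c$ on $D$, and put $t=p(\alpha c+E-1)$. Since $pc\le t/\alpha$, Bernstein's inequality bounds the probability that its sample count differs from $pc$ by more than $t$ by
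$$2\exp\Big(-\frac{t^2}{2pc+2t/3}\Big)\le2e^{-\alpha t/3}\le\frac{\delta}{2\Pi}.$$

So with probability at least $1-\delta$, no query has such a deviation and $x$ is not sampled. On this event the two executions have the same estimates, each within $\alpha c_q(D)+E-1$ of $c_q(D)$. Neither execution replaces an estimate, so their outputs agree. ∎

## C Proofs of the Tight Bounds

Combining Section 2.1, Theorem 4.3(i) and the convention $\operatorname{err}\ge1$ gives the following. If $Q$ contains an $(r,T)$ path pattern and $n\ge r2^T$, then
$$\operatorname{err}(Q,n)=\Omega_{\alpha,\varepsilon,\delta}(1+rT).\tag{5}$$
This is trivially true when $T=0$.

**Proof of Theorem 6.3.** For the lower bound, apply Lemma 4.2 and (5) with $r=\lfloor d/2\rfloor$ and $T=\lfloor\log_2(n/r)\rfloor$.

Each of the four families has VC dimension at most $2d$. The Sauer–Shelah lemma [14] gives $\Pi\le(en/(2d))^{2d}$, and Lemma 6.2 gives the upper bound. ∎

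**Proof of Theorem 6.4.** The disjunctive case follows from Theorem 6.1, because $\mu\le1/\delta$.

For any template, each constant has at most $2\min\{n,N\}+1$ placements relative to the data. Lemma 6.2 with $\Pi\le(2\min\{n,N\}+1)^{dk}$ gives the logarithmic upper bound.

Now suppose that the rejected set $\Psi$ of some slice is not a product. Call $\rho$ a *mixture* of $\sigma$ and $\sigma'$ if $\rho_i\in\{\sigma_i,\sigma'_i\}$ for all $i$. A set that is closed under mixtures equals the product of its projections, since coordinates can be replaced one at a time. Hence there are $\sigma,\sigma'\in\Psi$ with an accepted mixture $\rho$.

Let $T=\lfloor\log_2\min\{n,N-1\}\rfloor$, and use the intervals $[\ell_u,h_u]\subseteq[2^T]$ from the proof of Lemma 4.2. For each free attribute $i$, define a switching time
$$s_i(u)=\begin{cases}\ell_u-\frac12&\text{if }\rho_i=\sigma'_i,\\ h_u+\frac12&\text{otherwise}.\end{cases}$$
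Let $\kappa_i=1$ if $\sigma_i\ge\sigma'_i$, and let $\kappa_i=-1$ otherwise. Give the point $x_u$ the value $\kappa_is_i(u)$ in attribute $i$.

For query $z$, choose the constants of attribute $i$ as follows.

- Place $\min\{\sigma_i,\sigma'_i\}/2$ of them below all data values.
- Place the next $|\sigma_i-\sigma'_i|/2$ within distance $1/4$ of $\kappa_iz$.
- Place the rest above all data values.

Then $\operatorname{pos}_i(x_u)$ equals $\sigma_i$ when $z<s_i(u)$, and equals $\sigma'_i$ when $z>s_i(u)$. In each attribute fixed by the slice, give all points one common value and set the appropriate constant equal to it.

The position of $x_u$ is now $\sigma$ for $z<\ell_u$, $\rho$ for $\ell_u\le z\le h_u$, and $\sigma'$ for $z>h_u$. So $x_u$ is accepted exactly when $u$ is a prefix of $z$. In particular, the points are distinct.

The values of each attribute lie in a progression of step $1$ and length $2^T+1\le N$. Translating the values and the constants together moves the points into $[N]^d$. This is a $(1,T)$ path pattern, and (5) applies. ∎

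**Proof of Theorem 6.5.**

*Lower bound.* Start from a point of rank $s$ and unfold the definition of rank. This gives a complete binary tree of intervals with depth $s-1$, in which children are disjoint and lie inside their parent. A query whose index lies in a leaf's interval contains, among the points of this tree, exactly the leaf and its ancestors.

So $Q$ contains a $(1,T)$ path pattern for every $T\le s-1$. Apply (5) with $T=\min\{s-1,\lfloor\log_2n\rfloor\}$.

*Upper bound.* Consider the points of one fixed rank. None of their intervals contains two disjoint intervals from the same class. Put $p_0=0$. Let $p_{i+1}$ be the least right endpoint of an interval in the class that starts after $p_i$, or $\infty$ if there is none.

Every interval in the class contains some $p_i$. None contains $p_i$, $p_{i+1}$ and $p_{i+2}$ together, since it would then contain the two disjoint intervals that define $p_{i+1}$ and $p_{i+2}$.

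Group the intervals by the first $p_i$ they contain. Those in group $i$ lie inside $(p_{i-1},p_{i+2})$, so a query $q_z$ meets at most three groups of this rank. Within group $i$:

- if $z\le p_i$, then $x\in q_z$ exactly when the left endpoint of $I_x$ is at most $z$;
- if $z>p_i$, then $x\in q_z$ exactly when the right endpoint of $I_x$ is at least $z$.

Give each point a key that records its rank and group. There are at most $N^2$ keys. Every query is a disjoint union of at most $3s$ sets, each of the form "key $=c$ and left endpoint $\le z$" or "key $=c$ and right endpoint $\ge z$".

Both forms are disjunctive templates. Apply Theorem 6.1 to each with half the privacy budget, and add the estimates. The total error is at most $\alpha c_q(D)+O_\alpha(s\mu)$.

Finally, the queries cut out at most $2n+1$ subsets from any $n$ points. Lemma 6.2 therefore gives the bound $O_{\alpha,\delta}(\log n)$. ∎

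**Proof of Corollary 6.6.** Label a closed halfplane Heavy exactly when it meets the output set, and suppose the algorithm succeeds. A halfplane with no records misses $\operatorname{conv}(D)$, so it is Light.

A halfplane with at least $3E$ records contains a centerpoint of those records [14]. That point has Tukey depth at least $E$ in $D$, so the halfplane is Heavy.

We obtain a $(\lceil3E\rceil,\beta)$-detector for halfplanes. Lemma 4.2 and Theorem 4.3(i), with $r=1$ and $T=\lfloor\log_2n\rfloor$, complete the proof. ∎
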